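# How Many Subsample Ids Does a Join Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate query engine that runs as middleware can obtain error bars cheaply: it gives each tuple one subsample id and aggregates by that id. We ask how many ids this takes when $k$ sampled tables are joined. We consider SUM queries with values of either sign, over tables that are Bernoulli-sampled independently at rates at most $1/2$, under a fourth-moment condition that makes the answer asymptotically normal.

For a fixed relative error $\varepsilon$ in the variance, we show that the least number of ids is
$$\exp\big((\tfrac{\pi}{2}\tau(\varepsilon)+o(1))\sqrt k\big),$$
where $\tau(\varepsilon)$ solves an extremal problem for band-limited functions. At $\varepsilon=1/\cosh\pi\approx 8.6\%$, the constant in the exponent is exactly $\pi^2/2$. A new rule, *relay subsampling*, attains the bound with one `GROUP BY` and one update per tuple. The lower bound holds for every method based on non-adaptive linear aggregates. It also holds for the number of bits that two workers sharing the join must exchange, whatever algorithm they run.

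## 1 Introduction

A sampled answer is of little use without an error bar, and the error bar can cost more than the answer. In VerdictDB, Park, Mozafari, Sorenson and Wang [1] reduce this cost by *variational subsampling*. Each sampled row receives one of $b$ subsample ids, and the error is read off the $b$ group aggregates. At a join, a function $h(i,j)$ merges two ids into one.

This design supposes that a short id can retain what matters about the dependence among joined tuples. We determine how short the id can be, over all ways of assigning ids and decoding the aggregates.

**Challenges —** The variance of a $k$-way join has $2^k-1$ components, one for each nonempty set of tables. The exact method [2] groups the join by each such set, using memory that grows with the data. The product-weight bootstrap [3] updates every replicate for every tuple, and it inflates a component involving $s$ tables by about $2^s-1$. VerdictDB's join rule makes one update per tuple, but we show that it can understate the variance by an arbitrary factor.

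**Design Criteria —** We want each joined tuple to enter exactly one group. The number of groups should be independent of the data size. The estimate should be accurate whichever components dominate the variance.

**Our Approach —** We write the variance by an approximate inclusion–exclusion formula, following Linial and Nisan [4]. Each tuple contributes to at most one term. The term is chosen by a base row that the term involves, so tuples that must be added together can make the same choice. The cost is then governed by the sum of the absolute coefficients of the formula. Linear programming duality shows that this cost is unavoidable.

**Contributions —** Let $W_k(\varepsilon)$ be the least such coefficient sum at error $\varepsilon$. In the model of Section 2, we prove the following.

1. Relay subsampling estimates the variance within a factor $1\pm\varepsilon$ using $O(k^2W_k(\varepsilon/2)^2/\varepsilon^2)$ ids (Section 3).
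2. Every non-adaptive linear method needs $\Omega(W_k(\varepsilon)^2/\varepsilon^2)$ aggregates, and every two-worker protocol needs that many bits (Section 4).
3. We determine $\lim_k k^{-1/2}\ln W_k(\varepsilon)$ for every fixed $\varepsilon\in(0,1)$. The two bounds therefore have the same leading constant in the exponent (Section 5).

Section 6 discusses earlier work and Section 7 concludes. Proofs are in Appendix A.

## 2 Problem Overview

In this section, we define the model, decompose the variance, and examine the existing join rule.

### 2.1 Supported Queries

There are $k\ge2$ sampled tables. Each row $u$ of table $j$ is kept independently with probability $p_j\in(0,1/2]$. Its weight $\omega_u$ is $1/p_j$ if it is kept and $0$ otherwise. Write $q_j=1-p_j$. For $S\subseteq[k]$, write $p_S=\prod_{j\in S}p_j$ and $q_S=\prod_{j\in S}q_j$.

A *tuple* $t=(t_1,\dots,t_k)$ lists one row of each table, and $t_S$ is its projection on $S$. Let $a_t\in\mathbb R$ be its total contribution to the SUM, which is zero if its rows do not join. The query may also involve selections and unsampled tables. The answer, its estimate and the sampling variance are
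$$g=\sum_t a_t,\qquad \hat g=\sum_t x_t\quad\text{with } x_t=a_t\prod_j\omega_{t_j},\qquad V=\operatorname{Var}\hat g .$$

We assume $V>0$. A sample cannot reveal $V$ if a few easily missed rows dominate it, so we need a regularity condition. Call four tuples *connected* if the graph linking tuples that share a row is connected. Define
$$\kappa^2=V^{-2}\sum_{(t^1,\dots,t^4)\text{ connected}}\mathbb E\,|x_{t^1}x_{t^2}x_{t^3}x_{t^4}| .$$

For example, suppose that $|a_t|\le1$, that $N$ tuples are nonzero, and that each shares a row with at most $\Delta$ of them. Counting spanning trees gives $\kappa^2\le16N\Delta^3/(p_{[k]}^3V^2)$. At fixed rates, $\kappa\to0$ whenever $V$ has order $N\Delta$ and $\Delta=o(N)$.

**Definition 1 (Id rule).** A rule with $b$ ids consists of a random map $h$ from tuples to $b$ ids and a decoder. The map is drawn independently of the sample and the values. The decoder turns the sums $G_i=\sum_{h(t)=i}x_t$ into an estimate $\tilde V$.

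A method is *$\varepsilon$-accurate* if, for some $\kappa_0\in(0,1]$,
$$\Pr\big(|\tilde V-V|\le\varepsilon V\big)\ge0.9$$
on every database with $\kappa\le\kappa_0$. Let $b_k(\varepsilon)$ be the least number of ids of an $\varepsilon$-accurate rule.

The threshold $\kappa_0$ may depend on $k$ and $\varepsilon$. Our bounds on $b_k(\varepsilon)$ hold for every choice of rates.

### 2.2 Background: Variance Components

For nonempty $S,T\subseteq[k]$, let
$$\sigma_S^2=\frac{q_S}{p_S}\sum_{t_S=t'_S}a_ta_{t'},\qquad Y_T=\sum_{t_T=t'_T}x_tx_{t'} .$$
Both are nonnegative. The statistic $Y_T$ is the sum of squared group totals when the sampled join is grouped by the rows of the tables in $T$. The next lemma is standard; see [2] for an equivalent decomposition.

**Lemma 1.** *We have $V=\sum_{S\ne\emptyset}\sigma_S^2$ and $q_T\,\mathbb EY_T=\sum_{S\supseteq T}\sigma_S^2\le V$. For fixed $k$, if $\kappa\to0$, then $(\hat g-g)/\sqrt V$ converges in distribution to $N(0,1)$.*

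An accurate variance estimate therefore gives a confidence interval with nearly nominal coverage.

### 2.3 The Existing Join Rule

For $k=2$, the function $h(i,j)$ of [1, §5.1] splits each table into $\sqrt b$ random bands and uses the pair of bands as the id. The deviation of each subsample estimate $bG_i$ is scaled by the square root of that subsample's share of the join. With each share at its nominal value $1/b$, the reported variance is $\tilde V_{\rm grid}=\sum_i(G_i-\hat g/b)^2$.

**Proposition 2.** *For some $\theta\in[0,5]$,*
$$\mathbb E\tilde V_{\rm grid}=\Big(\frac1{\sqrt b}-\frac1b\Big)\Big(\frac{\sigma_{\{1\}}^2}{q_1}+\frac{\sigma_{\{2\}}^2}{q_2}\Big)+\theta\,\sigma_{\{1,2\}}^2 .$$

Consider the cross product of two $n$-row tables, with $a_t=1$ for half of the rows $t_1$ and $a_t=-1$ for the others. Then $\sigma^2_{\{1\}}$ has order $n^3$, the other components are $O(n^2)$, and $\kappa\to0$.

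With $b=100$ and 1% samples, $\mathbb E\tilde V_{\rm grid}/V\to1/11$. If $b$ grows too, the ratio tends to zero. This example concerns independently sampled tables; it does not bear on VerdictDB's plans that use one hashed sample on the join key.

## 3 Relay Subsampling: Principle

In this section, we turn any approximate inclusion–exclusion formula into an id rule.

**Definition 2 (Formula).** An *$\varepsilon$-formula* is a family of reals $(c_T)_{\emptyset\ne T\subseteq[k]}$ such that
$$\Big|\sum_{\emptyset\ne T\subseteq S}c_T-1\Big|\le\varepsilon\qquad\text{for every nonempty }S\subseteq[k].$$
Its *weight* is $\sum_T|c_T|$. Let $W_k(\varepsilon)$ be the least weight of an $\varepsilon$-formula.

Exact inclusion–exclusion and the constraints on singletons give $k(1-\varepsilon)\le W_k(\varepsilon)\le2^k-1$. Put $\gamma_T=c_Tq_T$ and $\gamma_\emptyset=0$. By Lemma 1,
$$\Big|\mathbb E\sum_T\gamma_TY_T-V\Big|\le\varepsilon V.\tag{1}$$

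**Core Idea —** If tuples chose terms of (1) independently, two tuples with $t_T=t'_T$ would rarely both choose $T$. However, they share their row in table $\min T$, and that row can choose for both. It remains to decide which of its $k$ rows a tuple consults. We let its row in table 1 decide, and we cancel the resulting bias by adjusting the coefficients:
$$\beta_T=\begin{cases}\gamma_T,&1\notin T,\\[2pt] \big(\gamma_T-(k-1)\gamma_{T\setminus\{1\}}\big)/k,&1\in T,\end{cases}\qquad B=\sum_T|\beta_T| .$$

**The Rule —** Fix an integer $m\ge3$. All draws below are independent.

1. Each row $u$ of table 1 draws a uniform index $J(u)\in[k]$.
2. Each row $u$ of each table $j$ draws a set $A(u)$. A set $T$ with $\min T=j$ has probability $|\beta_T|/B$. The remaining probability goes to $\emptyset$.
3. A tuple $t$ reads $j=J(t_1)$ and then $T=A(t_j)$. If $T=\emptyset$, its id is $0$. Otherwise its *key* is $(T,t_T)$, and its id is $\operatorname{sgn}(\beta_T)\cdot\mathrm{hash}(T,t_T)$. The hash is 4-wise independent and uniform on $[m]$.

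There are $2m+1$ ids, and $\hat g$ is the total of all the group sums. Let $\bar G_+$ and $\bar G_-$ be the means of the $m$ sums with positive and negative ids. The decoder returns
$$\tilde V=k^2B\,(Z_+-Z_-),\qquad Z_\pm=\frac m{m-1}\sum_{i=1}^m(G_{\pm i}-\bar G_\pm)^2 .$$
Each $Z_\pm$ is the second-moment estimator of Thorup and Zhang [5].

**Implementation in SQL —** As a toy example, take $k=2$ and the exact formula. In the limit of small rates, $(\beta_{\{1\}},\beta_{\{2\}},\beta_{\{1,2\}})=(\frac12,1,-1)$ and $\tilde V=10(Z_+-Z_-)$. With the draws stored as columns, the query is:

```sql
select case
    when r.J = 1 and r.A = '1'  then  hash('1',  r.id)
    when r.J = 2 and s.A = '2'  then  hash('2',  s.id)
    when r.J = 1 and r.A = '12' then -hash('12', r.id, s.id)
    else 0 end as sid,
  sum(val) / (p1 * p2)
from r_sample r join s_sample s on ...
group by sid;
```

**Theorem 3.** *Let $0\le\varepsilon<1$, and run relay subsampling with an $\varepsilon$-formula of weight $W$. On every database,*
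$$|\mathbb E\tilde V-V|\le\varepsilon V,\qquad \operatorname{sd}(\tilde V)\le6kW\Big(\frac1{\sqrt{m-1}}+k\kappa\Big)V .$$
*Consequently, for $0<\eta\le\varepsilon<1$,*
$$b_k(\varepsilon)\le1200\,k^2\,W_k(\varepsilon-\eta)^2/\eta^2 .$$

With the exact formula, $\tilde V$ is unbiased. For fixed $k$, it then satisfies $\tilde V/V\to1$ in probability as $m\to\infty$ and $\kappa\to0$.

## 4 Relay Subsampling: Optimality

One might expect the restriction to one id per tuple to be expensive. In this section, we show that two much larger classes of methods face essentially the same cost.

A *linear method* observes $b$ sums $\sum_tw_{i,t}x_t$ exactly and decodes them arbitrarily. The weights and the decoder may depend on random bits, on which rows were sampled, and on which tuples join. The weights may not depend on the values. This class includes id rules, linear sketches, and bootstrap, jackknife or subsampling replicates of the SUM.

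In a *two-worker protocol*, the contributions are split as $a_t=a'_t+a''_t$. This happens, for instance, when an unsampled table in the join is partitioned between two machines. Both workers know the sample, and each sees its own share on the sampled tuples. They may use shared randomness, unlimited computation and any number of rounds. One of them outputs $\tilde V$.

**Theorem 4.** *Let $0<\varepsilon<1$ and $L=W_k(\varepsilon)^2/(64\varepsilon^2)$. Every $\varepsilon$-accurate linear method uses at least $L$ sums. Every $\varepsilon$-accurate two-worker protocol exchanges at least $L$ bits in the worst case.*

*Both statements hold even if $V$ is promised to be within a factor $2$ of one of two known numbers, and row identifiers have $O(k^2+k\log(1/\kappa_0))$ bits. The implied constant depends on $\varepsilon$ and $\min_jp_j$.*

Thus the bound is not the cost of writing down a row identifier or the answer. The proof builds two random databases whose variances differ noticeably, although their sampled joins have nearly the same covariance in every direction. These databases have values of both signs.

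**High Accuracy —** Möbius inversion shows that an $\varepsilon$-formula has $|c_T|\ge1-2^{|T|}\varepsilon$. Hence $W_k(\varepsilon)\ge2^k-1-3^k\varepsilon$. For $0<\varepsilon\le\frac14(\frac23)^k$, the two theorems give
$$\frac{4^k}{256\,\varepsilon^2}\le b_k(\varepsilon)\le\frac{1200\,k^2\,4^k}{\varepsilon^2}.$$

## 5 Growth with the Number of Tables

At fixed accuracy, the growth in $k$ is much slower. Let $\mathcal B_\tau$ be the class of even entire functions of exponential type at most $\tau$ that are real and bounded on the real line. Define
$$\tau(\varepsilon)=\inf\big\{\tau>0:\ \text{some }F\in\mathcal B_\tau\text{ has }F(0)=1\text{ and }|F(\sqrt s)|\le\varepsilon\text{ for }s=1,2,\dots\big\}.$$

**Theorem 5.** *For every fixed $\varepsilon\in(0,1)$,*
$$\lim_{k\to\infty}\frac{\ln W_k(\varepsilon)}{\sqrt k}=\frac\pi4\,\tau(\varepsilon)\qquad\text{and}\qquad\lim_{k\to\infty}\frac{\ln b_k(\varepsilon)}{\sqrt k}=\frac\pi2\,\tau(\varepsilon).$$

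**Proposition 6.**

(a) *We have $0<\tau(\varepsilon)\le\operatorname{arccosh}(1/\varepsilon)$. The upper bound is attained when $\varepsilon=1/\cosh(\pi/\sqrt r)$ for a positive integer $r$.*

(b) *As $\varepsilon\to0$, $\tau(\varepsilon)\sim\sqrt{8\ln(1/\varepsilon)}$.*

So an id needs $\Theta(\sqrt k)$ bits at every fixed accuracy. Taking $r=1$ gives
$$b_k(1/\cosh\pi)=\exp\big((\pi^2/2+o(1))\sqrt k\big).$$
Rescaling turns any constant-factor estimate into an $\varepsilon$-accurate one for some $\varepsilon<1$. Therefore polynomially many replicates in $k$ cannot guarantee the variance within any constant factor.

## 6 Related Work

**Error Estimation for Joins —** The one-id design is due to [1]. Nirkhiwale, Dobra and Jermaine [2] give the exact variance for a broad class of sampling plans and suggest further sampling to estimate its terms. The multiway cluster-robust estimator [7] has the same inclusion–exclusion form. McCullagh [8] shows that no resampling scheme in a broad class is exactly unbiased for crossed arrays, and Owen and Eckles [3] compute the bias of product weights. Theorem 4 allows bias and arbitrary decoders, and it bounds the size of the summary. We know of no earlier lower bound of this kind.

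**Approximate Inclusion–Exclusion —** The $\sqrt k$ scale goes back to Linial and Nisan [4], who also treat noisy intersection sizes; see also [9]. The quantity $W_k(\varepsilon)$ is the approximate weight of OR in the $0/1$ monomial basis, with exact value at the origin. At constant error, its logarithm is known to have order $\sqrt k$ up to at most a logarithmic factor; see Chattopadhyay, Dahiya and Lovett [10]. Theorem 5 gives the leading constant. Comparing a function's size on a disc and on a radius follows Borwein, Erdélyi and Kós [11].

**Sketches and Lower Bounds —** Sketching a single second moment is classical [5, 12]. The relay is what allows one update to serve all the terms at once. Building two priors from the dual of an approximation problem is an established statistical method [13]. Our communication bound uses the data-processing inequality of Hadar, Liu, Polyanskiy and Shayevitz [6].

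## 7 Conclusion

For regular signed SUM queries over independently sampled tables, one id per tuple suffices for accurate error bars. At fixed accuracy, the id needs $\Theta(\sqrt k)$ bits. Neither general non-adaptive linear aggregates nor interaction between workers can reduce the exponent.

**Future Work —** Our lower bound does not cover COUNT or nonnegative sums, which may be cheaper. We have not treated self-joins of a single sample or row-dependent rates. We also have not optimized the constants for small $k$ or evaluated the rule experimentally.

## Appendix A Proofs

### A.1 Lemma 1 and Proposition 2

**Proof of Lemma 1.** If $t$ and $t'$ agree exactly on $A$, then
$$\mathbb E\,x_tx_{t'}=\frac{a_ta_{t'}}{p_A},\qquad\text{and}\qquad\frac{q_T}{p_A}=\sum_{T\subseteq S\subseteq A}\frac{q_S}{p_S}\quad\text{for }T\subseteq A .$$
Summing over pairs gives both identities. For the first, take $T=\emptyset$ and subtract $g^2$.

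For the limit, note that $\mathbb E\omega_u^r=p_j^{1-r}$ for $r\ge1$. Hence these moments are nondecreasing in $r\ge0$, and
$$\mathbb E\omega_u^r\;\mathbb E\omega_u^{r'}\le\mathbb E\omega_u^{r+r'}.\tag{2}$$
Reveal the rows one at a time, table by table. The martingale difference at row $u$ of table $j$ is
$$D_u=\sum_{t_j=u}a_t(\omega_u-1)\prod_{i<j}\omega_{t_i}.$$
Expand the powers of $D_u$, bound $|\omega_u-1|$ by $\omega_u+1$, and use these moment properties. Only connected quadruples contribute, so
$$\sum_u\mathbb ED_u^4\le16k\kappa^2V^2,\qquad\operatorname{Var}\sum_uD_u^2\le32k^2\kappa^2V^2 .$$
Since $\mathbb E\sum_uD_u^2=V$, we get $\mathbb E\max_uD_u^2/V\to0$ and $\sum_uD_u^2/V\to1$ in probability. These two conditions imply asymptotic normality by the martingale central limit theorem [14]. ∎

**Proof of Proposition 2.** Two tuples receive the same id with probability $1/b$, $1/\sqrt b$ or $1$, according as they share zero, one or two rows. Also, $\tilde V_{\rm grid}=\sum_iG_i^2-\hat g^2/b$. Its expectation given the sample is therefore
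$$(b^{-1/2}-b^{-1})(Y_{\{1\}}+Y_{\{2\}})+(1-b^{-1/2})^2\,Y_{\{1,2\}} .$$
Apply Lemma 1, with $b^{-1/2}-b^{-1}\le1/4$ and $q_j\ge1/2$. ∎

### A.2 Theorem 3

For a key $y=(T,v)$, let $X_y$ be the sum of $x_t$ over the tuples with that key. Put
$$Q=k^2B\sum_{y=(T,v)}\operatorname{sgn}(\beta_T)X_y^2,\qquad M=k^2B\sum_yX_y^2 .$$
The definition of $\beta$ gives $B\le2W$.

**Mean.** Suppose $t_T=t'_T$, and let $j=\min T$. Both tuples receive the key $(T,t_T)$ exactly when $J(t_1)=J(t'_1)=j$ and their common row in table $j$ draws $T$. This has probability
$$\frac{|\beta_T|}{k^2B}\big(1+(k-1)\mathbf 1[t_1=t'_1]\big).$$
Therefore
$$\mathbb E[Q\mid\text{sample}]=\sum_T\beta_T\big(Y_T+(k-1)Y_{T\cup\{1\}}\big)=\sum_T\gamma_TY_T .\tag{3}$$
The same calculation with absolute values gives
$$\mathbb EM\le\sum_T|\gamma_T|\,\mathbb EY_T+2(k-1)\sum_{T\not\ni1}|\gamma_T|\,\mathbb EY_{T\cup\{1\}}\le WV\Big(1+\frac{2(k-1)}{q_1}\Big)\le4kWV,$$
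where the second step uses Lemma 1.

**Sampling and routing noise.** Both $Q$ and $M$ have the form $\sum\phi_{t,t'}x_tx_{t'}$, summed over pairs that share a row. Here $|\phi_{t,t'}|\le k^2B$, and $\phi_{t,t'}$ depends only on the draws of the rows of $t$ and $t'$.

Two summands are independent unless their four tuples are connected. In that case, (2) bounds their absolute covariance by $2(k^2B)^2\,\mathbb E|x_{t^1}x_{t^2}x_{t^3}x_{t^4}|$. Hence
$$\operatorname{sd}(Q),\ \operatorname{sd}(M)\le2\sqrt2\,k^2W\kappa V .$$

**Hashing noise.** Condition on the sample and the row draws. We have $Z_\pm=\sum_{y,y'}X_yX_{y'}\chi_{y,y'}$, summed over keys of the given sign, where
$$\chi_{y,y'}=\frac{m\,\mathbf 1[\mathrm{hash}(y)=\mathrm{hash}(y')]-1}{m-1}.$$
Clearly $\chi_{y,y}=1$. For $y\ne y'$, the variable has mean $0$ and variance $1/(m-1)$. Distinct unordered pairs are uncorrelated by 4-wise independence. So $\tilde V$ has conditional mean $Q$ and conditional variance at most $2M^2/(m-1)$.

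**Combining the bounds.** The bias bound follows from (1) and (3). Since $m\ge3$,
$$\operatorname{sd}(\tilde V)\le\sqrt{\tfrac2{m-1}}\;\mathbb EM+\operatorname{sd}(M)+\operatorname{sd}(Q)\le4\sqrt2\,kW\Big(\frac1{\sqrt{m-1}}+k\kappa\Big)V .$$

For the last claim, use an optimal $(\varepsilon-\eta)$-formula and $m-1=\lceil(24kW/\eta)^2\rceil$. For small enough $\kappa$, the standard deviation is at most $\eta V/\sqrt{10}$, and Chebyshev's inequality gives $\varepsilon$-accuracy. Finally, $W\ge k\eta$ implies $2m+1\le1200(kW/\eta)^2$. ∎

### A.3 Theorem 4

Write $W=W_k(\varepsilon)$ and $\delta=4\varepsilon/W$, so that $L=1/(4\delta^2)$.

**Step 1: two variance profiles.** By linear programming duality, there are reals $(\psi_S)_{S\ne\emptyset}$ with
$$\sum_S\psi_S-\varepsilon\sum_S|\psi_S|=W,\qquad\Big|\sum_{S\supseteq T}\psi_S\Big|\le1\quad\text{for all }T\ne\emptyset .$$
Let $\psi^+$ and $\psi^-$ be the positive and negative parts, and let $\Lambda=W/(3\varepsilon)$. For $S\ne\emptyset$, set
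$$\mu^1_S=\psi^+_S+\Lambda\mathbf 1[S=[k]],\qquad\mu^0_S=\psi^-_S+\Lambda\mathbf 1[S=[k]].$$
Also set $\mu^1_\emptyset=0$ and $\mu^0_\emptyset=\sum_S\psi_S>0$.

Put $v^i=\sum_{S\ne\emptyset}\mu^i_S$ and $U^i_T=\sum_{S\supseteq T}\mu^i_S$. Then $U^0_\emptyset=U^1_\emptyset$, and $U^0_T\ge\Lambda$ for all $T$. Consequently,
$$(1-\varepsilon)v^1-(1+\varepsilon)v^0=\frac W3,\qquad\Big|\frac{U^1_T}{U^0_T}-1\Big|\le\frac{3\varepsilon}W\quad\text{for all }T\subseteq[k].\tag{4}$$

**Step 2: two random databases.** Give each table $R=n^{3k}$ blocks of $n$ rows. A tuple joins when its rows have the same block number. Let $\Pi$ be the projection of $\mathbb R^n$ onto constant vectors. Let $P_S$ be the tensor product with factor $I-\Pi$ in the positions of $S$ and $\Pi$ elsewhere. These are mutually orthogonal projections of rank $(n-1)^{|S|}$.

Under hypothesis $i\in\{0,1\}$, the values in different blocks are independent centered Gaussian arrays with covariance
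$$\sum_{S\subseteq[k]}\mu_S^i\,\frac{p_S}{q_S}\,P_S .$$
A block with values $a$ contributes
$$\frac{q_S}{p_S}\,n^{k-|S|}\sum_{A\subseteq S}\|P_Aa\|^2$$
to $\sigma_S^2$. This has mean $n^k(\mu^i_S+O(1/n))$. As a nonnegative Gaussian quadratic form, it has variance at most twice its squared mean. Chebyshev's inequality gives $V/(Rn^k)\to v^i$ in probability as $n\to\infty$.

A connected quadruple of joining tuples lies in one block. The sum defining $\kappa^2V^2$ therefore has expectation $O(Rn^{4k})$. Hence $\kappa^2=O(n^{2k}/R)=O(n^{-k})$ in probability.

**Step 3: the sampled joins.** Fix the sample and a block, and let $\rho_j$ be the fraction of the block's rows kept in table $j$. Restricted to those rows, $\Pi$ becomes $\rho_j$ times the projection onto constants.

So the two covariances of the sampled values have common eigenspaces. They are indexed by the set $T$ of coordinates in which the vector has mean zero, the vector being constant in the others. The eigenvalues are
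$$\lambda^i_T=\sum_{S\supseteq T}\mu^i_S\,\frac{p_S}{q_S}\prod_{j\in S\setminus T}(1-\rho_j)\prod_{j\notin S}\rho_j .$$
When $\rho_j=p_j$ for all $j$, this equals $(p_{[k]}/q_T)\,U^i_T$.

Call the sample *good* if, in every block, all these eigenvalues are positive and $|\lambda^1_T/\lambda^0_T-1|\le\delta$ for all $T$. By (4), Hoeffding's inequality and a union bound over the $kR$ fractions, the sample is good with probability tending to $1$.

Choose $n$ so that each of the following has probability at least $0.99$ under either hypothesis:

- The sample is good.
- We have $\kappa\le\kappa_0$, and $V/(Rn^k)$ is within $\min(W/20,\,v^i/2)$ of $v^i$.

Möbius inversion gives $\sum_S|\psi_S|\le3^k$, and we know $1-\varepsilon\le W<2^k$. So every implied constant above is $2^{O(k)}$, and every tolerance other than $\kappa_0$ is at least $2^{-O(k)}$. Thus $n=2^{O(k)}/\kappa_0$ suffices, which gives the stated identifier length.

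By (4), thresholding an $\varepsilon$-accurate estimate identifies $i$ with probability at least $0.89$ under each hypothesis. The sample and the shared randomness are independent of $i$ and of the values. By averaging, we can fix a good sample and the shared randomness so that the two laws of the output have total variation distance at least $0.7$.

**Step 4: linear methods.** At least one sum is needed, which proves the bound if $\delta>1/2$. Suppose $\delta\le1/2$, and discard linearly redundant sums.

The observations are centered Gaussian, with covariances satisfying $(1-\delta)\Sigma^0\preceq\Sigma^1\preceq(1+\delta)\Sigma^0$. If $\nu_l$ are the eigenvalues of $(\Sigma^0)^{-1}\Sigma^1$, the Kullback–Leibler divergence is
$$\tfrac12\sum_l(\nu_l-1-\ln\nu_l)\le b\delta^2/2 .$$
Pinsker's inequality gives $0.7\le\delta\sqrt b/2$, so $b\ge L$.

**Step 5: protocols.** Draw independent databases $a^0$ and $a^1$ from the two hypotheses. Under hypothesis $i$, give the workers
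$$a'=(a^0+a^1)/2,\qquad a''=(a^i-a^{1-i})/2,$$
whose sum is $a^i$. The law of each worker's input does not depend on $i$. So at least one bit is needed, and we may again assume $\delta\le1/2$.

In a common eigenbasis, the sampled shares form independent Gaussian pairs. Both members of a pair have variance $(\lambda^0+\lambda^1)/4$. Their correlation is $(2i-1)\varrho$, where
$$\varrho=\frac{\lambda^1-\lambda^0}{\lambda^1+\lambda^0},\qquad|\varrho|\le\delta .$$
The workers can generate these inputs from independent standard Gaussian pairs $(X_e,X'_e)$ of correlation $(2i-1)\delta$. The second worker replaces $X'_e$ by $(\varrho/\delta)X'_e$ plus independent Gaussian noise of variance $1-\varrho^2/\delta^2$, and both rescale.

We now use the following result [6, Theorems 4 and 5; see also Eq. (10)]. Suppose two parties hold vectors $X,X'$ of independent standard Gaussian pairs with correlation $\rho$, and they run an interactive protocol with transcript $\Gamma$. Then
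$$D\big(P^\rho_{X\Gamma}\,\|\,P^0_{X\Gamma}\big)\le\rho^2\,I(\Gamma;X,X'),$$
and the same holds with $X'$ in place of $X$ on the left.

For a $C$-bit protocol, the mutual information is at most $C\ln2$. The output is a randomized function of one input and the transcript. Applying Pinsker's inequality at $\rho=\delta$ and $\rho=-\delta$, and then the triangle inequality, gives $0.7\le\delta\sqrt{2C\ln2}$. Hence $C\ge L$. ∎

### A.4 Theorem 5

We use three classical facts.

- **Phragmén–Lindelöf** [15, Ch. 6]. A function analytic and of exponential type at most $\tau$ in a closed half-plane, and bounded by $C$ on its boundary, is bounded by $Ce^{\tau d}$ at distance $d$ from the boundary.
- **Bernstein** [15, Ch. 11]. If $F\in\mathcal B_\tau$, then $|F^{(l)}(0)|\le\tau^l\sup_{\mathbb R}|F|$.
- **Duffin–Schaeffer** [16]. Let $(z_n)_{n\ge0}$ be a uniformly separated real sequence with $\sup|z_n-n|<\infty$. An entire function of exponential type less than $\pi$ that is bounded on this sequence is bounded on the positive axis.

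Call $F\in\mathcal B_\tau$ *admissible* if it meets the conditions defining $\tau(\varepsilon)$. For example, $\varepsilon\cos(\tau\sqrt{z^2-1})$ is admissible when $\tau=\operatorname{arccosh}(1/\varepsilon)$.

**Damping.** Multiply an admissible function by $\sin(\alpha z)/(\alpha z)$, where $0<\alpha\le1$. This adds at most $\alpha$ to its type, makes it $O(1/|x|)$ on the real line, and lowers its error to $\varepsilon\sin\alpha/\alpha<\varepsilon$. Since $\tau(\cdot)$ is nonincreasing, it follows that
$$\tau(\varepsilon-\eta)\to\tau(\varepsilon)\quad\text{as }\eta\downarrow0.\tag{5}$$

Write $(y)_l=y(y-1)\cdots(y-l+1)$.

**Lemma 7.** *Let $\tau>0$, and let $\xi_l$ be reals with $|\xi_l|\le\tau^{2l}/(2l)!$. Suppose that $e(s)=\sum_l\xi_l\,(s)_l$ is bounded over the integers $s\ge0$. Then some $F\in\mathcal B_\tau$ has $F(\sqrt s)=e(s)$ for all such $s$.*

*Proof.* Take $F(z)=\sum_l\xi_l\,(z^2)_l$, and note that $|(z^2)_l|\le(|z|^2+l)^l$. Splitting the sum at $l=\alpha|z|^2$, for any $\alpha>0$, gives
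$$|F(z)|\le\cosh\big(\tau\sqrt{1+\alpha}\,|z|\big)+\sum_l\frac{\tau^{2l}(1+1/\alpha)^l\,l^l}{(2l)!}.$$
The last series converges, so $F$ is entire of type at most $\tau$.

Fix $0<d<\pi/\tau$. The function $F(dz)$ has type less than $\pi$, and it is bounded at the points $\sqrt{\lceil n^2d^2\rceil}/d=n+o(1)$. After changing finitely many of these points, Duffin–Schaeffer applies. By evenness, $F$ is bounded on $\mathbb R$. ∎

**Upper bound on $W_k$.** Fix $\tau>\tau(\varepsilon)$ and $0<r<1$. By damping, take $F\in\mathcal B_\tau$ with $F(0)=1$, with $|F(\sqrt s)|\le\varepsilon'<\varepsilon$ for $s\ge1$, and with $F(x)\to0$ as $x\to\infty$. Define
$$\Phi(\theta)=F\Big(\frac{\sqrt k}r\operatorname{artanh}(r\sqrt\theta)\Big)=\sum_{l\ge0}\Phi_l\,\theta^l .$$
Since $F$ is even, $\Phi$ is analytic for $|\theta|<r^{-2}$. On the unit disc, $|\operatorname{Im}\operatorname{artanh}|<\pi/4$. Phragmén–Lindelöf and Cauchy's estimates then give
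$$\sum_l|\Phi_l|\le\frac{\sup_{\mathbb R}|F|}{1-r^2}\;e^{\pi\tau\sqrt k/(4r)} .$$

Substitute $\theta=(y_1+\dots+y_k)/k$ with $y\in\{0,1\}^k$. Each power of $\theta$ has nonnegative multilinear coefficients that sum to $1$. So $1-\Phi(\theta)$ is a multilinear polynomial with zero constant term and weight at most $\sum_l|\Phi_l|$.

Its coefficients form an $\varepsilon$-formula if $|\Phi(s/k)|\le\varepsilon$ for $1\le s\le k$. The argument of $F$ at $\theta=s/k$ is at least $\sqrt s$. By the decay of $F$, the inequality holds for all $s$ above a constant independent of $k$. For each remaining $s$, the argument tends to $\sqrt s$, so the inequality holds for large $k$. Letting $r\uparrow1$ and $\tau\downarrow\tau(\varepsilon)$ proves the upper bound.

**Lower bound on $W_k$.** Suppose $\tau>0$ and $\ln W_k(\varepsilon)\le\pi\tau\sqrt k/4$ along a subsequence. We show that $\tau(\varepsilon)\le\tau$.

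Average an optimal formula over permutations of $[k]$. It remains optimal, and $e_k(s)=1-\sum_{\emptyset\ne T\subseteq S}c_T$ now depends only on $s=|S|$. We have $e_k(0)=1$ and $|e_k(s)|\le\varepsilon$ for $s\ge1$. Put
$$f_k(\theta)=1-\sum_Tc_T\,\theta^{|T|}.$$
For $\theta\in[0,1]$, this equals $\mathbb E\,e_k(\mathrm{Bin}(k,\theta))$, so $|f_k(\theta)|\le1$. On the closed unit disc, $|f_k|\le1+W_k(\varepsilon)$.

The function $K_k(z)=f_k(\tanh^2(z/\sqrt k))$ is therefore bounded by $1$ on $\mathbb R$, and by $1+W_k(\varepsilon)$ on the strip $|\operatorname{Im}z|\le\pi\sqrt k/4$. The three-lines theorem gives, on that strip,
$$|K_k(z)|\le\big(1+W_k(\varepsilon)\big)^{4|\operatorname{Im}z|/(\pi\sqrt k)} .$$
By Montel's theorem, a further subsequence converges locally uniformly to an entire function $K(z)=\sum_l\xi_lz^{2l}$ with $|K(z)|\le e^{\tau|\operatorname{Im}z|}$. We may also assume that $e_k(s)\to e(s)$ for every $s$. Bernstein's inequality gives $|\xi_l|\le\tau^{2l}/(2l)!$.

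For real $x$, the law $\mathrm{Bin}(k,\tanh^2(x/\sqrt k))$ converges in total variation to $\mathrm{Poisson}(x^2)$. Hence
$$e^{x^2}K(x)=\sum_se(s)\,\frac{x^{2s}}{s!}.$$
Comparing coefficients gives $e(s)=\sum_l\xi_l\,(s)_l$. Lemma 7 now supplies an admissible function in $\mathcal B_\tau$.

This proves the first limit. The second follows from Theorems 3 and 4, by letting $k\to\infty$ and then $\eta\downarrow0$, using (5). ∎

### A.5 Proposition 6

**Part (a).** The example in A.4 gives the upper bound. Let $\tau=\pi/\sqrt r$ and $\varepsilon=1/\cosh\tau$, and suppose $\tau(\varepsilon)<\tau$. Damping gives an admissible $F\in\mathcal B_\tau$ with error $\varepsilon'<\varepsilon$ and $F(x)=O(1/|x|)$.

The function $H(w)=F(\sqrt{w^2+1})$ is even, entire of type at most $\tau$, and square-integrable on $\mathbb R$. It satisfies $|H(j\sqrt r)|\le\varepsilon'$ for all integers $j$. The sampling theorem states that
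$$H(w)=\sum_{j\in\mathbb Z}H(j\pi/\tau)\,\frac{\sin(\tau w-j\pi)}{\tau w-j\pi}.$$
Set $w=\mathrm i$ and pair $j$ with $-j$. Then
$$1=H(\mathrm i)\le\varepsilon'\sum_{j\in\mathbb Z}\frac{\tau\sinh\tau}{\tau^2+j^2\pi^2}=\varepsilon'\cosh\tau<1,$$
a contradiction. These values of $\varepsilon$ approach $1$, so monotonicity gives $\tau(\varepsilon)>0$ on all of $(0,1)$.

**Part (b), upper bound.** The Laguerre polynomials $L_s(u)=\sum_l(s)_l(-u)^l/l!^2$ are orthonormal for $e^{-u}du$ on $[0,\infty)$. Let $\nu$ be this measure conditioned on $[0,A]$, where $A=\ln(1+\varepsilon^{-2})$. Put $e(s)=\int L_s\,d\nu$.

Then $e(0)=1$, and Bessel's inequality gives
$$\sum_{s\ge1}e(s)^2\le\frac1{1-e^{-A}}-1=\varepsilon^2 .$$
The coefficient of $(s)_l$ in $e(s)$ has absolute value at most $A^l/l!^2\le(4A)^l/(2l)!$. Lemma 7 gives $\tau(\varepsilon)\le2\sqrt A\sim\sqrt{8\ln(1/\varepsilon)}$.

**Part (b), lower bound.** Let $F\in\mathcal B_\tau$ be admissible, and let $e(s)=F(\sqrt s)$. The forward differences of $e$ at $0$ are
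$$d_l=\frac{l!}{2\pi\mathrm i}\oint\frac{F(\sqrt y)}{y(y-1)\cdots(y-l)}\,dy .$$
For large $l$, integrate over $|y|=(2l/\tau)^2$, where $|F(\sqrt y)|=O(e^{2l})$. Stirling's formula gives $|d_l|=O\big(l\,(\tau^2/4)^l/l!\big)$. Therefore
$$\Psi(\zeta)=(1+\zeta)\sum_ld_l\zeta^l-1$$
is entire of type at most $\tau^2/4$, and $\Psi(-1)=-1$.

For $\operatorname{Re}\zeta>-1/2$, put $w=\zeta/(1+\zeta)$, so that $|w|<1$. Newton's formula $e(s)=\sum_ld_l\binom sl$ gives $\Psi(\zeta)=\sum_{s\ge1}e(s)w^s$.

Fix $0<\alpha<1$. On the line $\operatorname{Re}\zeta=-\frac12+\alpha$, we have $1-|w|^2=2\alpha/|1+\zeta|^2$. Hence
$$|\Psi(\zeta)|\le\frac{2\varepsilon}{1-|w|^2}=\frac\varepsilon\alpha\,|1+\zeta|^2\le\frac\varepsilon\alpha\,|\zeta-2|^2 .$$
Apply Phragmén–Lindelöf to $\Psi(\zeta)/(\zeta-2)^2$ to the left of this line. At $\zeta=-1$, it gives
$$\frac19\le\frac\varepsilon\alpha\,e^{\tau^2(1+2\alpha)/8}.$$
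So $\tau(\varepsilon)^2\ge8\ln\big(\alpha/(9\varepsilon)\big)/(1+2\alpha)$. Let $\varepsilon\to0$ and then $\alpha\to0$. ∎

## References

[1] Y. Park, B. Mozafari, J. Sorenson, J. Wang. VerdictDB: Universalizing approximate query processing. *SIGMOD*, 2018.

[2] S. Nirkhiwale, A. Dobra, C. Jermaine. A sampling algebra for aggregate estimation. *PVLDB*, 2013. arXiv:1307.0193.

[3] A. B. Owen, D. Eckles. Bootstrapping data arrays of arbitrary order. *Ann. Appl. Stat.* 6, 2012.

[4] N. Linial, N. Nisan. Approximate inclusion-exclusion. *Combinatorica* 10, 1990.

[5] M. Thorup, Y. Zhang. Tabulation based 4-universal hashing with applications to second moment estimation. *SODA*, 2004.

[6] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. arXiv:1901.09100.

[7] A. C. Cameron, J. B. Gelbach, D. L. Miller. Robust inference with multiway clustering. *J. Bus. Econ. Stat.* 29, 2011.

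[8] P. McCullagh. Resampling and exchangeable arrays. *Bernoulli* 6, 2000.

[9] J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica* 16, 1996.

[10] A. Chattopadhyay, Y. Dahiya, S. Lovett. Exact versus approximate representations of Boolean functions in the De Morgan basis. arXiv:2507.13963, 2025.

[11] P. Borwein, T. Erdélyi, G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.* 79, 1999.

[12] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.* 58, 1999.

[13] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[14] D. L. McLeish. Dependent central limit theorems and invariance principles. *Ann. Probab.* 2, 1974.

[15] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[16] R. J. Duffin, A. C. Schaeffer. Power series with bounded coefficients. *Amer. J. Math.* 67, 1945.
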